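# Infinite Excess Entropy in Chaotic Logistic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the onset of chaos the logistic map has infinite excess entropy, but its entropy rate is zero and no stationary countable-state hidden Markov model generates its symbolic dynamics. We show that infinite excess entropy also occurs at specially chosen chaotic parameters, where such a generator exists. Let $0<h<1$, let $g\ge0$ be concave and sublinear with $g(0)=0$, and let $\omega(t)\to\infty$ arbitrarily slowly. We construct a logistic map with an absolutely continuous invariant probability whose binary symbolic dynamics is mixing, has a countable-state generator, has entropy rate exactly $h$, and has block entropy $ht+g(t)+O(\omega(t)\log t)$. To this accuracy, every block entropy curve with entropy rate strictly between zero and one bit occurs in the logistic family.

## I. Introduction

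The block entropy $H(t)$ of a stationary finite-alphabet process equals $h_\mu t$ to leading order, where $h_\mu$ is the entropy rate. The remainder $\mathbf E(t)=H(t)-h_\mu t$ is the information the past carries about the next $t$ symbols. Its limit $\mathbf E$ is the *excess entropy*, and the process is *infinitary* when $\mathbf E=\infty$ [2].

The standard infinitary example in dynamics is the logistic map $f_r(x)=rx(1-x)$ at the accumulation point of period doubling. There $h_\mu=0$ and $\mathbf E(t)$ grows logarithmically [2, 3]. Travers and Crutchfield [1] observed that no stationary countable-state hidden Markov model (HMM) generates this process. They then designed an ergodic infinitary process, on five symbols, that does have such a generator. Their estimates show that its $\mathbf E(t)$ grows at least logarithmically. Dębowski [4] later obtained power-law growth in ergodic countable-state examples, while remarking that their memory mechanism seems artificial.

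One may ask which growth rates are possible, and whether they arise in any system not designed for the purpose. We answer both questions within the logistic family, up to a nearly logarithmic error. Take any $h\in(0,1)$, any concave sublinear $g\ge0$ with $g(0)=0$, and any $\omega(t)\to\infty$. We find parameters $r$, arbitrarily close to $4$, at which $f_r$ has an absolutely continuous invariant probability (acip) whose symbolic dynamics satisfies
$$H(t)=ht+g(t)+O(\omega(t)\log t).$$
This process is mixing and has a countable-state generator, which we do not claim to be unifilar. Slow entropy convergence in the logistic family was observed numerically by Crutchfield and Packard [5]. To our knowledge, no logistic map with an acip was previously known to be infinitary.

The mechanism is intermittency: orbits that pass very near the critical point are trapped for a long time near an almost periodic orbit. Its use to manipulate invariant measures goes back to Johnson [6] and Hofbauer and Keller [7]; see also [8, 9]. Closest to our construction is the work of Dobbs and Todd [10]. They give postcritically finite maps whose acips converge to a mixture of an acip and a point mass. With entropy tending to zero, they obtain almost arbitrary limit measures.

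Weak convergence controls $H(t)$ only at fixed $t$. The main additional ingredient here is a perturbation that inserts a prescribed mass while keeping $\mathbf E(t)=O(\log t)$ uniformly along the perturbing sequence. Iterating it controls all block lengths at once. In effect, the iteration places a heavy-tailed mixture of periodic processes, like the nonergodic first example of [1], inside a single mixing acip.

## II. Background

### A. Excess entropy and hidden Markov models

Logarithms are base 2, and $\ln$ is the natural logarithm. For a stationary finite-alphabet process $(X_t)$, put $H(t)=H[X_0\ldots X_{t-1}]$, $h_\mu(t)=H(t)-H(t-1)$ and $h_\mu=\lim h_\mu(t)$. The chain rule gives
$$\mathbf E(t)=H(t)-h_\mu t=\lim_{m\to\infty}I[X_{-m}\ldots X_{-1};X_0\ldots X_{t-1}].\tag{1}$$
This function is always nonnegative, concave and $o(t)$, and it vanishes at $0$.

**Definition 1.** A *countable-state generator* is a stationary Markov chain on a countable directed graph whose edges carry output symbols. It generates the process read off the successive edges [1].

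If the chain is irreducible and aperiodic, the output is mixing.

### B. The logistic map

Write $f=f_r$ and $c=1/2$. The *itinerary* of $x$ records $0$ or $1$ according as $f^t(x)<c$ or $f^t(x)\ge c$. A logistic map has at most one acip, and an acip has positive entropy [11]. When it exists, the *symbolic process* of $f$ is the itinerary of a point drawn from it.

Let $\varphi_0,\varphi_1$ be the left and right inverses of $f$, defined on $[0,f(c)]$. For a word $u=u_1\ldots u_n$, put $\varphi_u=\varphi_{u_1}\circ\cdots\circ\varphi_{u_n}$. We write $|A|$ for Lebesgue measure and $|u|$ for word length. Note that
$$|f^{-1}A|\le2|A|^{1/2}.\tag{2}$$

We use three standard facts; see [12].

**(K) Koebe principle.** Let $\varphi$ invert a diffeomorphic branch of $f^n$ onto an interval $J'$, and let $J\subset J'$ be an interval at distance $d>0$ from $\partial J'$. On $J$, the function $\ln|\varphi'|$ is $2/d$-Lipschitz, and $|\varphi'|$ varies by a factor of at most $(1+|J|/d)^2$.

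**(F) Invariant densities.** Suppose a map of an interval is defined almost everywhere by countably many onto branches. Suppose their inverses satisfy $|\varphi'|\le1/2$ and have $B$-Lipschitz $\ln|\varphi'|$. Then the map has a unique invariant probability density $\varrho$. This density is ergodic, and $\ln\varrho$ is $2B$-Lipschitz.

**(E) Exponential escape.** Suppose the critical orbit of $f_{r_0}$ lands on a repelling fixed point, and let $W$ be a neighborhood of $c$. There are $C$ and $\theta<1$ such that, for all $r\le4$ near $r_0$, the points that avoid $W$ for $n$ steps have measure at most $C\theta^n$.

Appendix A checks the uniformity in $r$ in (E). Below, the constants $C$ and $\theta\in(0,1)$ may change from line to line.

## III. Construction

**Theorem 1.** *Let $0<h<1$. Let $g:\{0,1,2,\ldots\}\to[0,\infty)$ be concave, with $g(0)=0$ and $g(t)/t\to0$, and let $\omega(t)\to\infty$. There are parameters $r<4$, arbitrarily close to $4$, such that $f_r$ has an acip whose symbolic process has the following properties.*

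1. *It has an irreducible, aperiodic countable-state generator.*
2. *Its entropy rate is $h$.*
3. *Its block entropy is $H(t)=ht+g(t)+O(\omega(t)\log t)$ as $t\to\infty$.*

Section III A sets up a return map that will survive all our perturbations. Section III B introduces the intermittent traps, Sec. III C tunes a single trap, and Sec. III D iterates.

### A. A return map with uniform distortion

At $r=4$, the substitution $x=\sin^2(\pi y/2)$ turns $f$ into the tent map. There is a period-three orbit $q_1<c<q_2<q_3$ with $q_1=\sin^2(\pi/7)$. We restrict throughout to $r\in[r_*,4]$, with $r_*$ close to $4$, and continue this orbit in $r$. Put
$$T=[q_1,q_3],\qquad T_0=[q_1,1-q_2],\qquad T_1=[q_2,q_3].$$
Then $\varphi_1(T)=T_1$ and $\varphi_0(T_1)=T_0$. In the coordinate $y$, both maps have derivative at most $2/3$ in modulus.

Call a word *golden* if it ends in $1$ and does not contain $00$. For golden $z$, the map $\varphi_z$ sends $T$ into $T_0\cup T_1$, and
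$$|\varphi_z'|\le C(2/3)^{|z|}\quad\text{on }T.\tag{3}$$

Let $p=1-1/r\in T_1$ be the nonzero fixed point. The points $p_j=\varphi_1^j\varphi_0(p)$ converge to $p$ from alternating sides. Let $Q_j$ be the open interval between $p_j$ and $p_{j+1}$, and set
$$I'=\varphi_{0010}(Q_1),\qquad I=\varphi_{0010}(Q_{j_*}),$$
where $j_*\ge3$ is fixed below. For $r_*$ close to $4$ we have $\overline{I'}\subset(f^2(c),q_1)$. From time $1$ on, the orbits of the endpoints of $I$ stay in $T_0\cup T_1$, and so miss $I'$.

Let $R$ be the first return time to $I$, and let $F=f^R$. The first $R(x)$ symbols of the itinerary of $x\in I$ form its *return word*.

**Definition 2.** A parameter is *admissible* if its critical orbit misses $I'$. It is *good* if it is admissible and $\int_IR<\infty$. It is *terminal* if it lies in $(r_*,4)$ and its critical orbit misses $\overline{I'}$ and lands on $p$.

Let $r$ be admissible, and let $x$ have return word $u$, of length $n$. The component of $f^{-n}(I')$ containing $x$ has no critical point of $f^n$. Neither it nor its first $n-1$ images contain an endpoint of $I$. Hence $\varphi_u$ maps $I'$ diffeomorphically into $I$, and all of $\varphi_u(I)$ has return word $u$.

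Applying (K) on $\varphi_{0010}(Q_3)$ gives $|\varphi_u'|\le C|I|$ on $I$, with $C$ independent of $j_*$, $u$ and $r$. Fix $j_*$ so that this bound is at most $1/2$. Then (F) applies to $F$, with constants independent of $r$, whenever $R<\infty$ almost everywhere. Write $\langle\cdot\rangle$ for expectation under the resulting density $\varrho$.

For good $r$, put
$$Z=\langle R\rangle,\qquad\eta=\langle\log|F'|\rangle.$$
Both are finite, since $1\le\log|F'|\le2R$. Give the tower $\{(x,i):x\in I,\ 0\le i<R(x)\}$ the probability $Z^{-1}\varrho(x)\,dx$ on each level. Its image under $(x,i)\mapsto f^i(x)$ is an ergodic acip $\mu$.

The itinerary determines $\mu$-almost every point. Indeed, points sharing an itinerary form an interval, and only countably many such intervals are nondegenerate. If one had positive measure, the symbolic process would be periodic, by ergodicity. This is impossible, since all the words $00101^j$ have positive probability. The formulas of Rokhlin and Abramov therefore give
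$$h_\mu=\eta/Z.\tag{4}$$

**Proposition 1.** *At every good parameter, the symbolic process has an irreducible, aperiodic countable-state generator.*

This follows from a regeneration argument of Zweimüller [13] and Korepanov [14]. We give the proof in Appendix B.

**Lemma 1.** *Let good parameters $r_i$ converge to $r$, and suppose the laws of $R$ are tight. Then $r$ is admissible, $R<\infty$ almost everywhere at $r$, and the densities $\varrho$ converge boundedly almost everywhere. For almost every $x\in I$, the return word at $r_i$ eventually equals that at $r$.*

*If the return times are uniformly integrable, then $r$ is good, and $Z$, $\eta$ and all word probabilities converge to their values at $r$.*

*Proof.* Admissibility is a closed condition. Discard the countably many $x$ whose orbit at $r$ meets $c$ or $\partial I$. For each remaining $x$, either it returns at $r$ and its return word eventually agrees, or its return time at $r_i$ tends to infinity. By tightness, the second case occurs on a null set.

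The densities are uniformly bounded and equicontinuous. Passing to the limit in $\int(\psi\circ F)\varrho=\int\psi\varrho$, for continuous $\psi$, shows that every subsequential limit is invariant at $r$. Uniqueness in (F) gives convergence.

Finally, $Z$, $\eta$ and $Z\,\mathbb P(v)$, for a word $v$, are expectations of functions that are bounded by $2R$ and converge almost everywhere. $\square$

For a random point $(x,i)$ of the tower, let $Y_t$ be the first $\min(t,R(x)-i)$ symbols of the itinerary of $f^i(x)$. This is the rest of the current return word, truncated at length $t$.

**Lemma 2.** *At good parameters, $\mathbf E(t)\le H[Y_t]+C$, with $C$ independent of $r$ and $t$.*

*Proof.* Start the stationary tower dynamics at time $-m$, and write $X_0\ldots X_{t-1}=Y_tY'$. Condition on the initial level and on all return words up to and including the one in progress at time $0$. These data determine $X_{-m}\ldots X_{-1}$ and $Y_t$.

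Given these data, the next return point has density proportional to $(\varrho\circ\varphi)|\varphi'|$, where $\varphi$ is an inverse branch of an iterate of $F$. By (K) and (F), this density is at most $C$ times the uniform one. So the law of $Y'$ given $X_{-m}\ldots X_{-1}$ and $Y_t$ is at most $C$ times a probability law that depends only on $|Y_t|$. It follows that
$$I[X_{-m}\ldots X_{-1};Y'\mid Y_t]\le\log C.$$
Now use the chain rule and Eq. (1). $\square$

### B. Intermittent traps near a terminal parameter

Fix a terminal parameter $r_0$. In this subsection constants may depend on $r_0$, and $r$ is close to $r_0$.

Choose a word $k$ such that $f(c)=\varphi_k(p)$ at $r_0$. The critical orbit does not return to $c$, so $\varphi_k$ is analytic near $p$, jointly with $r$. Choose a compact interval $O$ around $p$ so small that the sets $\varphi_{k'}(O)$, for all suffixes $k'$ of $k$, miss $c$ and $\overline{I'}$. Let $\Lambda$ be the union of these sets with $T_0\cup T_1$.

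For large $j$ of one parity, $\varphi_k(p_j)<f(c)$ at $r_0$. For such a $j$ define
$$V'=\{x:f(x)>\varphi_k(p_j)\},\qquad V=\{x:f(x)>\varphi_k(p_{j+2})\}.$$
Fix $j$ so large that $\overline{V'}$ misses $\Lambda$. Then $c\in V$ and $\overline V\subset V'\subset T$. Put $U=I\cup V$ and $U'=I'\cup V'$. For all $r$ near $r_0$,
$$f^n(\partial U)\subset\Lambda\quad(n\ge1),\qquad\Lambda\cap\overline{U'}=\emptyset.\tag{5}$$
Thus $(U',U)$ plays the role of a nice couple in the sense of [15]. Let $\tau$ be the first return time to $U$. By (E) and Eq. (2),
$$|\{x\in U:\tau(x)>n\}|\le C\theta^n.\tag{6}$$

We also allow $r_0=4$. In that case, replace $\varphi_k(p_j)$ by $\varphi_1\varphi_0^j(p)$. Let $\Lambda$ consist of $T_0\cup T_1$ and all the points $\varphi_0^j(p)$ and $\varphi_1\varphi_0^j(p)$, $j\ge1$. Equations (5) and (6) still hold.

We consider two kinds of parameters near $r_0$. A parameter is *nonreturning* if $f^n(c)\notin U'$ for all $n\ge1$. For example, $r_0$ is nonreturning.

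The second kind is used only when $r_0$ is terminal. Let $w=kz$, where $z$ is golden and begins with enough $1$s that $\varphi_z(T)\subset O$. Put $L=|w|+1$, and suppose $f(c)\in\varphi_w(V)$. Then
$$V_1=f^{-1}(\varphi_w(V))$$
is an interval around $c$. Its points lie in $\Lambda$ at times $1,\ldots,L-1$ and in $V$ at time $L$. By Eqs. (2) and (3), both $V_1$ and $f^{-1}(\varphi_w(V'))$ have length at most $C\theta^L$. We take $L$ so large that their closures lie in $V$.

Put $G=f^L$. Use the coordinate $\xi=\pm(x-c)$, with the sign chosen so that
$$V=(-b_0,b_0),\qquad V_1=(-b_1,b_1),\qquad G(\pm b_1)=b_0.$$
The sign depends only on $w$. The map $G$ is even, and it is increasing on $[0,b_1]$.

**Definition 3.** The parameter has *type $(w,N)$* if $0<G(0)<\cdots<G^N(0)=b_1$.

Such a parameter is terminal, because its critical orbit stays in $\Lambda\cup\overline V$ and hits $\partial V$.

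Put $b_j=G^{N+1-j}(0)$ for $1\le j\le N+1$. A point with $b_{j+1}<|\xi|<b_j$ leaves $V_1$ after exactly $\kappa=j$ applications of $G$. Moreover, $G^j$ maps each of these two intervals diffeomorphically onto $(b_1,b_0)$. Before leaving, the point emits $L$ symbols followed by $(sw)^{\kappa-1}$, where $s$ is the symbol of the side $\xi>0$. We call this $(sw)^{\kappa-1}$ a *laminar run*, and we call all other symbols *plain*.

Define an almost everywhere defined map $\Psi:U\to U$ that passes through the trap in one step. Let $\tau'$ count the plain symbols emitted during that step:
$$(\Psi,\tau')=\begin{cases}(f^\tau,\ \tau)&\text{on }U\setminus V_1,\\ (f^\tau\circ G^\kappa,\ L+\tau\circ G^\kappa)&\text{on }V_1.\end{cases}$$
For nonreturning parameters take $V_1=\emptyset$. Iterating $\Psi$ from $x\in I$ until it returns to $I$ splits the return time as $R=R'+R''$. Here $R'$ counts plain symbols and $R''$ counts laminar ones.

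**Claim 1.** *For both kinds of parameters, every branch of $\Psi$ maps onto $I$ or $V$. It extends to a diffeomorphism from a subinterval of $U$ onto $I'$ or $V'$, respectively.*

*Proof.* Let $x\in U\setminus\overline{V_1}$ first return at time $n$, to the component $J\in\{I,V\}$. Let $B_i$ be the component of $f^{-(n-i)}(J')$ containing $f^i(x)$. By Eq. (5), $B_i$ contains no endpoint of $U$ when $i<n$. Thus $B_0\subset U$, and $B_i\cap U=\emptyset$ for $0<i<n$. To see that $f^n:B_0\to J'$ is a diffeomorphism, it remains to show $c\notin B_0$. This is immediate for nonreturning parameters.

For type $(w,N)$, the only positive time at which an endpoint of $V_1$ visits $U'$ is $L$. If $B_0$ contained such an endpoint, then $n=L$, $J=V$ and $B_1=\varphi_w(V')$. This would force $x\in V_1$. Hence $B_0$ misses $\overline{V_1}$, and so misses $c$.

In particular, if $x\in(b_1,b_0)$ then $B_0\subset(b_1,b_0)$. Pulling $B_0$ back by the branches of $G^\kappa$ proves the claim on $V_1$. $\square$

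**Claim 2.** *Let $r$ be close to $r_0$ and either nonreturning, or of type $(w,N)$ with $L$ large and $N\le5^L$. Then*
$$|\{x\in I:R'(x)>n\}|\le C\theta^n,$$
*with $C$ and $\theta$ independent of $r$, $w$ and $N$. In particular, $r$ is good.*

*Proof.* We first bound the tail of $\tau'$. By Eq. (6), only $V_1$ needs attention.

Where $\kappa=j$, write $G^j=f^{jL-1}\circ f$. The inverse of the factor $f^{jL-1}$ is $\varphi_w\circ G^{-(j-1)}$, where $G^{-1}$ inverts $f^L$ on the positive half of $f^{-1}(\varphi_w(V'))$. Since $j\le N$, this inverse is defined between $b_2$ and the positive endpoint of $V'$. Also $b_1-b_2\ge4^{-L}(b_0-b_1)$. By (K), its distortion on $(b_1,b_0)$ is at most $C16^L$. Applying Eq. (2) and summing over $j$, we obtain for measurable $A\subset(b_1,b_0)$
$$|\{x\in V_1:G^\kappa(x)\in A\}|\le CN4^L|A|^{1/2}.$$
Consequently,
$$|\{x\in V_1:\tau'>n\}|\le C\min\{\theta^L,\ 20^L\theta^{(n-L)/2}\}.$$
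Use the first bound when $n$ is below a sufficiently large fixed multiple of $L$, and the second otherwise. This gives $\tau'$ a uniform exponential tail.

Next we show that $\Psi$ sends a definite fraction of $V$ to $I$. At $r_0$, some image of $V$ contains a one-sided neighborhood of $p$, or of $0$ if $r_0=4$. A later image contains $T$, and $f^2(T)\supset I$. Take an orbit from $V$ to $I$ that avoids $\partial U$, and consider its last visit to $V$ before it first reaches $I$. This is a point other than $c$ whose first return to $U$ lies in $I$. The same holds on a fixed neighborhood of that point for all $r$ near $r_0$. For large $L$, this neighborhood misses $V_1$.

Now start from a uniform point of $I$. By Claim 1 and (K), given the branches of $\Psi$ used so far, the current point has density between $1/C$ and $C$ on $I$ or on $V$. Hence the number of steps needed to return to $I$ has a uniform geometric tail. Also, for some $\delta>0$, the conditional expectation of $e^{\delta\tau'}$ at each step is at most $C$. So $R'>n$ has probability at most
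$$C\theta^{\varepsilon n}+C^{\varepsilon n+1}e^{-\delta n},$$
which decays exponentially when $\varepsilon$ is small.

Finally, $R=R'$ at nonreturning parameters, and $R\le NR'$ at the others. $\square$

**Claim 3.** *Terminal parameters are good and have finite excess entropy. There is a sequence of terminal parameters tending to $4$ along which $h_\mu\to1$.*

*Proof.* Claim 2, applied with $r=r_0$, shows that $R$ has an exponential tail. So the binary words $Y_t$ have bounded mean length, and hence bounded entropy. Lemma 2 gives $\mathbf E<\infty$.

At any fixed $r<4$ we have $\varphi_1\varphi_0^m(p)>f(c)$ for large $m$. At $r=4$ the reverse inequality holds. Equality therefore occurs, for suitable $m$, at parameters arbitrarily close to $4$. These parameters are terminal, and they are nonreturning relative to $r_0=4$. By Claim 2, Lemma 1 and Eq. (4), their entropy rates converge to that of $f_4$, which is $1$. $\square$

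### C. Inserting a prescribed periodic mixture

By a *target* we mean a finite mixture $\nu=\sum_{i=1}^d\alpha_i\nu_i$, where $\nu_i$ is the stationary periodic process obtained by repeating a golden word $y_i$.

We will make $w$ imitate $\nu$. The trap is entered rarely, and we choose its depth $N$ so that it nevertheless holds a prescribed mass.

**Claim 4.** *Let $r_0$ be terminal, let $\nu$ be a target, and let $a>0$. There is a sequence $r\to r_0$ of parameters of types $(w,N)$, with $L\to\infty$ and $N\le5^L$, along which:*

1. *the frequency in $w$ of each word $v$ tends to $\nu(v)$;*
2. *$(sw)^\infty$ has at most $Ct$ subwords of length $t$, with $C$ independent of $w$ and $t$;*
3. *$L\int_{V_1}(\kappa-1)\to a$.*

*Proof.* **Choice of $w$.** The analytic function $r\mapsto f(c)-\varphi_k(p)$ vanishes at $r_0$. It does not vanish identically, for then $f^{|k|+1}(c)=1-1/r$ would hold at $r=4$ too. So it has a constant nonzero sign just to the right of $r_0$.

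For large $\ell$, consider the words
$$w=k\,1^{j_1}0\,1^{j_2}0\,1^{j_3}\,y_1^{e_1}\cdots y_d^{e_d},\qquad \ell\le j_1,j_2,j_3<2\ell,\qquad e_i=\lfloor\alpha_i\ell^2/|y_i|\rfloor.$$
They have $L=\ell^2+O(\ell)$ and satisfy (1). They satisfy (2) because $sw$ is a concatenation of boundedly many powers of fixed words. A subword of $(sw)^\infty$ either lies within one power or straddles one of boundedly many junctions per period.

The interval $\varphi_w(T)\subset\varphi_k\varphi_1^{j_1}(T_0)$ lies on one side of $\varphi_k(p)$, determined by the parity of $j_1$. It shrinks to $\varphi_k(p)$ as $\ell\to\infty$. Keep the parity that puts it on the side to which $f(c)$ moves as $r$ increases.

Then $f(c)$ crosses $\varphi_w(\overline V)$ as $r$ runs through an interval $[r_0,r_0+o(1)]$. So this interval contains a closed interval $J_w$ on which $f(c)\in\varphi_w(\overline V)$ and $0\le G(0)\le b_0$, with $G(0)=0$ at one end and $G(0)=b_0$ at the other.

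On $J_w$, the word $w$ is the itinerary of $f(c)$ before its first entry to $V'$. Distinct words therefore have disjoint intervals. There are at least $\ell^3/3$ words, so we may choose one with
$$|J_w|=O(\ell^{-3})=o(1/L).$$

**Choice of $N$ and $r$.** Every type $(w,N)$ occurs in $J_w$. Indeed, the conditions $G^j(0)\le b_1$, $1\le j\le N$, define a closed subset of $J_w$. It contains the end where $G(0)=0$ but not the other end, where $b_1=0$. At a relative boundary point, one of the conditions is an equality. It must be the last one, since $G(b_1)=b_0>b_1$.

Put $D=r/|\varphi_w'(c)|$, so that $C^{-1}(3/2)^L\le D\le4^L$. The points $\varphi_{w'}(c)$, for nonempty suffixes $w'$ of $w$, stay a definite distance from $c$. Their $r$-derivatives are uniformly bounded, because the inverse branches along golden words contract uniformly in the tent coordinate and $k$ is fixed. Thus $|\partial_r\ln D|\le CL$, and $D$ varies by a factor $1+o(1)$ over $J_w$.

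We can therefore choose first $N$, and then $r\in J_w$ of type $(w,N)$, so that at this $r$
$$N=(1+o(1))\,aD/L\le5^L.\tag{7}$$

**The mass of the trap.** We have $\varphi_w(G(0))-\varphi_w(G(\xi))=r\xi^2$. By (K), the distortion of $\varphi_w$ is $1+o(1)$ on $\overline{V_1}$ and is bounded on $V$. Hence
$$G(\xi)=G(0)+(1+o(1))D\xi^2\quad(|\xi|\le b_2),\qquad b_0-b_1\le CDb_1^2.$$
The increasing numbers $\zeta_j=DG^j(0)$ therefore satisfy, uniformly in $j<N$,
$$\zeta_{j+1}=\zeta_1+(1+o(1))\zeta_j^2.$$
Moreover $\zeta_N=Db_1\to\infty$, while $\zeta_N/N=O(Lb_1)\to0$.

We must have $\liminf\zeta_1\ge1/4$. Otherwise, along a subsequence, induction would give $\zeta_j\le1/2$ for all $j\le N$. It follows that
$$\zeta_{j+1}-\zeta_j\ge(\zeta_j-\tfrac12)^2-o(1)\quad\text{if }\zeta_j\le3,\qquad\zeta_{j+1}\ge2\zeta_j\quad\text{if }\zeta_j>3.$$
For fixed $\varepsilon>0$, eventually all but $O(\varepsilon^{-2})$ of the terms not exceeding $3$ lie within $\varepsilon$ of $1/2$. The terms exceeding $3$ have sum at most $2\zeta_N=o(N)$, so there are also $o(N)$ of them. Therefore
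$$\int_{V_1}(\kappa-1)=2\sum_{j=2}^Nb_j=\frac2D\sum_{j=1}^{N-1}\zeta_j=(1+o(1))\frac ND.$$
Equation (7) now gives (3). $\square$

**Proposition 2.** *Let $r_0$ be terminal, let $\nu$ be a target, and let $M>0$. Mark quantities at $r_0$ by a subscript $0$. There is a sequence of terminal parameters $r\to r_0$ along which:*

1. *the law of $R$ converges to its law at $r_0$, and $\eta\to\eta_0$, but $Z\to Z_0+M$;*
2. *$Z\,\mathbb P(v)\to Z_0\mathbb P_0(v)+M\nu(v)$ for every word $v$;*
3. *$\mathbf E(t)\le C\log2t$ for all $t\ge1$, with $C$ independent of $r$ and $t$.*

*Proof.* **Mass and word probabilities.** Draw $x$ from $\varrho$. Let $\sigma$ be the density on $V$ of the expected number of visits by $\Psi(x),\Psi^2(x),\ldots$ before the return to $I$. It is a sum of terms $(\varrho\circ\varphi)|\varphi'|$ over inverse branches $\varphi$ of iterates of $\Psi$. So $\ln\sigma$ is uniformly Lipschitz, by Claim 1, (K) and (F).

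The number $\sigma_0(c)$ is finite by Claim 2. It is positive because $\varphi_{0010}\varphi_1^j(V)\subset I$ for large $j$. Take the sequence of Claim 4 with $a=M/\sigma_0(c)$.

We have $R=R'$ unless $R'\ge L$. By Claim 2 the laws of $R$ are tight, so the first part of Lemma 1 applies and the law of $R$ converges. Almost every orbit eventually avoids $V_1$ until its return to $I$. Since $R'$ is uniformly integrable, $\langle R'\rangle\to Z_0$.

The number of $\Psi$-steps is at most $R'$. So $\sigma\to\sigma_0$ weakly, and hence locally uniformly by the Lipschitz bound. Thus
$$\langle R''\rangle=L\int_{V_1}(\kappa-1)\,\sigma\longrightarrow M,$$
and $Z\to Z_0+M$.

The quantity $Z\,\mathbb P(v)$ is the expected number of times $i<R$ at which $v$ begins. The plain times contribute $Z_0\mathbb P_0(v)+o(1)$, again by uniform integrability of $R'$. The laminar times contribute $\langle R''\rangle(\nu(v)+o(1))$, by Claim 4. This proves (2).

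**Entropy of the return map.** A return word with $R'=n$ is specified by its plain symbols, the positions of its laminar runs, and the exponents of those runs. Each run is preceded by $L$ plain symbols of its own. The number of such words is therefore at most
$$2^n\,2^n\,N^{n/L}\le20^n.\tag{8}$$
A branch on which $\log|F'|$ somewhere exceeds $m$ has measure at most $C2^{-m}$. Splitting according to whether $R'\le m/10$, we find that $\log|F'|>m$ has probability at most
$$C20^{m/10}2^{-m}+C\theta^{m/10}.$$
So $\log|F'|$ is uniformly integrable, and $\eta\to\eta_0$. This completes (1).

**The uniform bound.** Let $P$ be the number of plain symbols in $Y_t$. A given plain symbol of a return word is seen from at most $\min(t,R)$ levels of the tower. For a sufficiently large constant $A$, Claim 2 shows that the mean of $P$ is at most
$$Z^{-1}\langle R'\min(t,R)\rangle\le A\log2t+t\,\langle R'\,\mathbf 1\{R'>A\log2t\}\rangle\le C\log2t.$$

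We now count the values of $Y_t$ given $P$. There are at most $t$ choices for its length. For the first laminar run it meets, if any, there are at most $t^2$ choices of position and length. By Claim 4 there are at most $Ct$ choices for the content of that piece. Every later run has its $L$ preceding plain symbols inside $Y_t$. As in Eq. (8), everything else can therefore be chosen in at most $20^P$ ways.

Hence $Y_t$ takes at most $Ct^4\,20^P$ values given $P$. Since $P\le t$ and $P$ has mean at most $C\log 2t$, we obtain $H[Y_t]\le C\log2t$. Lemma 2 gives (3). $\square$

### D. An infinitary logistic map with prescribed block entropy

We first build targets with prescribed block entropies. For $n\ge1$, draw $n$ fair bits, repeat them periodically, substitute $0\mapsto01$ and $1\mapsto11$, and apply a uniform random shift. Call the resulting process $\nu^{(n)}$. Let $\nu^{(0)}$ be the constant process $1^\infty$. Finite mixtures of these processes are targets.

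**Claim 5.** *The block entropy of a finite mixture $\nu=\sum_n\alpha_n\nu^{(n)}$ satisfies*
$$\Big|H_\nu(t)-\sum_n\alpha_n\min(t/2,n)\Big|\le3\log2t.$$

*Proof.* Given $n$ and the parity of the shift, a length-$t$ block displays $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$ consecutive bits. Its entropy is thus within $1/2$ of $\min(t/2,n)$. Its conditional law depends only on the parity and on $\min(n,t)$. Revealing these lowers the entropy by at most $1+\log(t+1)$. $\square$

*Proof of Theorem 1.* We may assume $\omega\ge1$. Put $\lambda(t)=\omega(t)\log2t$ and
$$\beta_n=2g(2n)-g(2n-2)-g(2n+2)\ge0\qquad(n\ge1).$$
The increments of $g$ decrease to zero. So $\sum_n\beta_n=g(2)$, and
$$g(t)=\sum_{n\ge1}\beta_n\min(t/2,n)+O(1),\tag{9}$$
with equality for even $t$.

We construct terminal parameters $r_j$, and mark quantities at $r_j$ by a subscript $j$. Put
$$A_j=\eta_j/h,\qquad\Delta_j=A_j-Z_j,\qquad e_j(t)=Z_j\mathbf E_j(t)=Z_jH_j(t)-\eta_jt.$$
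By Eq. (4), $\Delta_j$ is the mass still needed to lower the entropy rate to $h$. By Claim 3, we can choose $r_0$ arbitrarily close to $4$ with $\Delta_0>0$. We will maintain
$$3^{-j}\Delta_0\le\Delta_j\le(2/3)^j\Delta_0,\qquad A_j\le A_0+1.\tag{10}$$

Choose in advance integers $n_0<n_1<\cdots$ such that $(A_0+1)\sum_{n>n_j}\beta_n\le3^{-j}\Delta_0/2$. Define the bounded functions
$$g_j(t)=\sum_{n_j<n\le n_{j+1}}\beta_n\min(t/2,n).$$

**The inductive step.** Given $r_j$, put $M_j=\Delta_j/2$. Let the target $\nu_j$ give weight $A_j\beta_n/M_j$ to $\nu^{(n)}$ for $n_j<n\le n_{j+1}$, and the remaining weight to $\nu^{(0)}$. The remaining weight is nonnegative by Eq. (10). By Claim 5,
$$|M_jH_{\nu_j}(t)-A_jg_j(t)|\le3M_j\log2t.\tag{11}$$
Also choose $m_j$ with $\langle\min(R,m_j)\rangle_j\ge Z_j-2^{-j}$.

Apply Proposition 2 to $r_j$, $\nu_j$ and $M_j$, and write $e(t)=Z\,\mathbf E(t)$ along the resulting sequence. The entropy of a mixture exceeds the average entropy of its components by an amount between zero and the entropy of the weights. So, for fixed $t$, the difference
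$$e(t)-e_j(t)-M_jH_{\nu_j}(t)$$
converges to a number in $[0,\varepsilon_j]$, where
$$\varepsilon_j=(Z_j+M_j)\,H_{\rm bin}\!\Big(\frac{M_j}{Z_j+M_j}\Big)$$
and $H_{\rm bin}$ is the binary entropy function.

By Proposition 2(3) and Claim 3, the same difference is at most $C_j\log2t$ in modulus along the whole sequence. This is at most $2^{-j}\lambda(t)$ for all but finitely many $t$. Taking $r_{j+1}$ far enough along the sequence therefore ensures that
$$|e_{j+1}(t)-e_j(t)-M_jH_{\nu_j}(t)|\le\varepsilon_j+2^{-j}\lambda(t)\qquad\text{for every }t\ge1.\tag{12}$$

By Proposition 2(1), we can also arrange that
$$\tfrac13\Delta_j\le\Delta_{j+1}\le\tfrac23\Delta_j,\qquad|A_{j+1}-A_j|\le\frac{2^{-j-1}}{1+\max_{i\le j}\|g_i\|_\infty},\tag{13}$$
and that
$$\langle\min(R,m_i)\rangle_{j+1}\ge\langle\min(R,m_i)\rangle_j-2^{-j}\qquad(i\le j).\tag{14}$$
Equation (13) preserves Eq. (10). Finally, we take the steps $|r_{j+1}-r_j|$ so small that $r_j$ converges to some $r<4$, as close to $r_0$ as we wish.

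**The limit.** The sequences $A_j$ and $Z_j$ converge to the same number $A_\infty$. For $j\ge i$, Eq. (14) gives
$$\langle(R-m_i)_+\rangle_j\le Z_j-Z_i+3\cdot2^{-i}.$$
The right side tends to zero as $i\to\infty$, uniformly in $j\ge i$. So the return times are uniformly integrable.

By Lemma 1, $r$ is good and $Z=A_\infty=\eta/h$. Hence $h_\mu=h$, and Proposition 1 supplies the generator. Lemma 1 also gives $e_j(t)\to Z\,\mathbf E(t)$ for each $t$.

Since $M_j$ decays geometrically and $1\le Z_j\le A_0+1$, both $\sum_jM_j$ and $\sum_j\varepsilon_j$ are finite. The function $e_0$ is bounded by Claim 3. Summing Eqs. (11) and (12) gives
$$Z\,\mathbf E(t)=\sum_jA_jg_j(t)+O(\lambda(t)).$$
By Eq. (13), $|A_j-Z|\,\|g_j\|_\infty\le2^{-j}$. By Eq. (9), $\sum_jg_j=g+O(1)$. Therefore $\mathbf E(t)=g(t)+O(\lambda(t))$. $\square$

**Corollary 1.** *Fix $h\in(0,1)$. Each of the following occurs for some logistic map with an acip whose symbolic process is mixing, has a countable-state generator, and has entropy rate $h$.*

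1. *For a given $\beta\in(0,1)$, $\mathbf E(t)\sim t^\beta$. In particular, $\mathbf E=\infty$.*
2. *For a given positive sequence $\varepsilon_t\to0$, $h_\mu(t)-h_\mu\ge\varepsilon_t$ for all large $t$.*
3. *For a given stationary finite-alphabet process of entropy rate $h$ and a given $\omega(t)\to\infty$, the two block entropies differ by $O(\omega(t)\log t)$.*

*Proof.* For (1), take $g(t)=t^\beta$ and $\omega(t)=\log t$. For (3), let $g$ be the function $\mathbf E(t)$ of the given process.

For (2), choose a nonincreasing sequence $\delta_t\to0$ with $\delta_{2t}\ge\varepsilon_t+t^{-1/2}$. Take $g(t)=\delta_1+\cdots+\delta_t$ and $\omega(t)=\log t$. By concavity,
$$t\,(h_\mu(t)-h_\mu)\ge\mathbf E(2t)-\mathbf E(t)\ge t\delta_{2t}-O(\log^2t),$$
and the right side exceeds $t\varepsilon_t$ for large $t$. $\square$

## IV. Conclusion

Ergodic infinitary processes with countable-state generators, first exhibited in [1] by designing a machine, already occur as the binary symbolic dynamics of chaotic logistic maps. They occur at every entropy rate strictly between zero and one bit, and they can be mixing.

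The hypotheses of Theorem 1 cover every nontrivial case. The function $\mathbf E(t)$ is always concave and sublinear. An acip of a logistic map cannot have $h_\mu=0$, and a binary process with $h_\mu=1$ is a sequence of fair coin flips. What could still be improved is the error term. The theorem does not resolve growth of order $\log t$ or slower.

Our infinitary parameters are necessarily exceptional. The proof of Lemma 2 needs only a full-branch induced map with bounded distortion, and it gives $\mathbf E<\infty$ whenever the inducing time has an exponential tail. Collet–Eckmann maps have such induced maps [16], and almost every logistic map either has an attracting cycle or is Collet–Eckmann [17, 18]. The parameters with an infinitary acip thus form a Lebesgue null set.

## Appendix A

We verify (E).

*Proof.* By Singer's theorem, every periodic orbit of $f_{r_0}$ is repelling. Choose $\delta$ with $(c-3\delta,c+3\delta)\subset W$, and put $W_1=(c-\delta,c+\delta)$. By Mañé's theorem there is $m$ such that $|(f^m)'|>2$ along every orbit segment of length $m$ that avoids $W_1$. Both theorems are in [12]. By compactness, the same bound holds for $r$ near $r_0$.

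Iterate an interval $J\subset[0,1]$ until it first meets $W_1$. This takes $O(1+\log(1/|J|))$ steps. Until then its length doubles every $m$ steps and it stays away from $c$, so the distortion is uniformly bounded. At least a fraction $\delta$ of the final image lies in $W$. Hence $J$ contains an interval, of relative length bounded below, that enters $W$ within this time.

It follows that there are an integer $b$ and a constant $C$ with the following property. Every $b$-adic interval of length $b^{-j}$ contains one of length $b^{-j-1}$ that enters $W$ within $C(j+1)$ steps. The points that avoid $W$ for $Cj$ steps therefore have measure at most $(1-1/b)^j$. $\square$

## Appendix B

We prove Proposition 1, following the method of [13, 14].

*Proof.* Let $B$ bound the Lipschitz constants of $\ln|\varphi_u'|$ on $I$, over all return words $u$. Take densities relative to the uniform probability on $I$. Let $\mathcal C$ be the set of probability densities with $4B$-Lipschitz natural logarithm.

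Suppose $x$ has density $\psi\in\mathcal C$. Given that its return word is $u$, the point $F(x)$ has density $\psi_u\propto(\psi\circ\varphi_u)|\varphi_u'|$. The logarithm of $\psi_u$ is $3B$-Lipschitz, so $\psi_u\ge e^{-3B}$. With $\varepsilon=e^{-3B}/4$ we have $\psi_u-\varepsilon\ge\frac34\psi_u$, and hence
$$\psi_u=\varepsilon\cdot1+(1-\varepsilon)\widetilde\psi_u,\qquad\widetilde\psi_u\in\mathcal C.$$

Consider a source that holds a density $\psi\in\mathcal C$, initially $1$. It emits a return word $u$ with the probability that $\psi$ assigns to $\varphi_u(I)$. It then resets $\psi$ to $1$ with probability $\varepsilon$, and otherwise replaces $\psi$ by $\widetilde\psi_u$. By induction on the number of words, its output has the law of the itinerary of a uniform point of $I$.

The binary words emitted between resets are independent and identically distributed. Their mean length is at most $\varepsilon^{-1}e^{4B}|I|^{-1}\int_IR<\infty$. Form a graph with a root and, for each possible word, one loop that spells it, entered with that word's probability. The resulting chain is countable, irreducible and positive recurrent.

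The chain is also aperiodic. Since $I\subset(f^2(c),q_1)$, the interval $\varphi_{11}(I)$ is defined and lies in $T$. It follows that $00101^j$ is a return word for every large $j$. Each return word labels a loop, so loops of consecutive lengths occur.

Finally, start the chain at the root and consider the limiting word frequencies of its output. By the ergodic theorem for Markov chains, they are the word probabilities of its stationary output. By Birkhoff's theorem they are also those of the symbolic process, since the uniform measure on $I$ is absolutely continuous with respect to the ergodic measure $\mu$. The two processes therefore coincide. $\square$

## References

[1] N. F. Travers and J. P. Crutchfield. Infinite excess entropy processes with countable-state generators. arXiv:1111.3393, 2011.

[2] J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos*, 13:25–54, 2003.

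[3] P. Grassberger. Toward a quantitative theory of self-generated complexity. *Int. J. Theor. Phys.*, 25:907–938, 1986.

[4] Ł. Dębowski. On hidden Markov processes with infinite excess entropy. *J. Theor. Probab.*, 27:539–551, 2014. arXiv:1211.0834.

[5] J. P. Crutchfield and N. H. Packard. Symbolic dynamics of one-dimensional maps: Entropies, finite precision, and noise. *Int. J. Theor. Phys.*, 21:433–466, 1982.

[6] S. D. Johnson. Singular measures without restrictive intervals. *Comm. Math. Phys.*, 110:185–190, 1987.

[7] F. Hofbauer and G. Keller. Quadratic maps without asymptotic measure. *Comm. Math. Phys.*, 127:319–337, 1990.

[8] H. Thunberg. Unfolding of chaotic unimodal maps and the parameter dependence of natural measures. *Nonlinearity*, 14:323–337, 2001.

[9] A. J. Homburg and T. Young. Jacobson's theorem near saddle-node bifurcations. arXiv:math/0105249, 2001.

[10] N. Dobbs and M. Todd. Free energy and equilibrium states for families of interval maps. *Mem. Amer. Math. Soc.*, 286, 2023. Theorems 1.30 and 1.31 in arXiv:1512.09245.

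[11] A. M. Blokh and M. Yu. Lyubich. Measurable dynamics of S-unimodal maps of the interval. *Ann. Sci. École Norm. Sup.*, 24:545–573, 1991.

[12] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[13] R. Zweimüller. Measure preserving transformations similar to Markov shifts. *Israel J. Math.*, 173:421–443, 2009.

[14] A. Korepanov. Rates in almost sure invariance principle for dynamical systems with some hyperbolicity. *Comm. Math. Phys.*, 363:173–190, 2018. arXiv:1703.09176.

[15] F. Przytycki and J. Rivera-Letelier. Statistical properties of topological Collet–Eckmann maps. *Ann. Sci. École Norm. Sup.*, 40:135–178, 2007.

[16] H. Bruin, S. Luzzatto, and S. van Strien. Decay of correlations in one-dimensional dynamics. *Ann. Sci. École Norm. Sup.*, 36:621–646, 2003.

[17] M. Lyubich. Almost every real quadratic map is either regular or stochastic. *Ann. of Math.*, 156:1–78, 2002.

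[18] A. Avila and C. G. Moreira. Statistical properties of unimodal maps: The quadratic family. *Ann. of Math.*, 161:831–881, 2005.
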